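\documentclass[a4paper,aps,prd,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\av}{av}

\begin{document}
\title{Spurious point sources from truncated Gibbs free energies\\ with logarithmically correlated priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Poisson counts of a log-normal field seen through a point spread function, En{\ss}lin and Weig proposed to minimize a truncated expansion of the Gibbs free energy. We ask what the global minimizers become if the data are kept and the pixels are refined. We treat logarithmically correlated priors in $u$ dimensions, couplings $b^2<2u$, and finitely many channels, each with a sensitivity bounded above and below on a convex field of view. The posterior mean and the untruncated Gibbs map at temperature $T=1$ stay diffuse. The truncated energies behave differently. (i) The zeroth order has a sharp transition in the largest number of photons that could have come from one point. The critical number is $2u/b^2$ for all $0\le T<1$ and jumps to $(u/b^2+1/2)^2$ at $T=1$. (ii) Above it, borderline counts excepted, the map collapses onto finitely many shrinking sources. Their profiles are explicit and their positions solve a covering problem. If all channels share one field of view, the $T=1$ filter assigns $n-u/b^2-1/2$ of the $n$ observed counts to a single point. (iii) For $0<T\le1$, every odd order is unbounded from below, and every even order $k\ge2$ with $(k-1)Tb^2<u$ collapses already for one photon.
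\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
\subsection{The refinement problem}

An instrument has finitely many channels, whereas the number of pixels in a reconstruction is chosen by the analyst. What does a filter return if this number grows while the data stay the same? Can it create structure on scales that the instrument does not resolve? And if so, how many photons does this take?

En{\ss}lin and Weig \cite{EW} construct filters by minimizing the Gibbs free energy of a Gaussian surrogate for the posterior. For log-normal emission seen through a point spread function, this energy contains the Gaussian average of a logarithm. They expand it in a series and derive filters from the orders zero and one. Their argument for truncating is that the omitted terms are large only where the data say little about the signal.

Here we examine these energies for a scale invariant prior. The variance of a single pixel then diverges under refinement, although the counts remain of order one. We find that the truncation can change the whole image. Roughly, the zeroth order charges every photon for the unresolved variance at its place of origin. A bright point of accurately known intensity avoids this charge, at a price which does not depend on how many photons it explains. Beyond a critical photon number the point is the cheaper option.

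The rest of Sect.~\ref{sec:intro} fixes the model and recalls earlier work. Sect.~\ref{sec:energy} derives matching lower and upper bounds on the energy of concentrated states. In Sect.~\ref{sec:filters} we treat untruncated inference (Theorem~\ref{th:exact}), the zeroth order (Theorems~\ref{th:zero} and \ref{th:flux}), and the higher orders (Theorem~\ref{th:higher}). We conclude in Sect.~\ref{sec:concl}.

\subsection{Poissonian log-normal data}

We cut $V=[0,1]^u$ into $N=\eps^{-u}$ cubic pixels, identified with their centers, and set
\begin{equation}
 L=\log\frac1\eps,\qquad \ell(x,y)=\min\Big(L,\ \log_+\frac1{|x-y|}\Big).
\end{equation}
The signal $s$ has the centered Gaussian prior $\G(s,S)$ with covariance $S>0$. Given $s$, the counts $d_1,\dots,d_I$ are independent Poisson variables with means $\lambda_i(s)=\sum_xR_{ix}e^{bs_x}$. The following is assumed throughout, with a constant $K\ge1$ independent of $\eps$.
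\begin{enumerate}
\item[(A1)] The prior is logarithmically correlated, $|S_{xy}-\ell(x,y)|\le K$.
\item[(A2)] Channel $i$ has a fixed compact convex field of view $\Omega_i\subset V$ with non-empty interior. Its response is $R_{ix}=N^{-1}e^{-b^2L/2}\eta_{ix}$, where $1/K\le\eta_{ix}\le K$ on $\Omega_i$ and $\eta_{ix}=0$ elsewhere.
\item[(A3)] The coupling satisfies $0<b<\sqrt{2u}$. The counts are fixed, and $n=\sum_id_i\ge1$.
\end{enumerate}
Assumption (A1) describes a field with equal power per octave. The prefactor in (A2) keeps the prior expectation of the counts of order one. A Gaussian point spread function of fixed width is covered, with $\Omega_i=V$. The range in (A3) is the one in which such a log-normal field has a non-degenerate continuum limit \cite{Kahane,RV}. We call a channel \emph{active} if $d_i\ge1$.

All limits refer to $\eps\to0$. Positive constants $C$ and $c$ may depend on the fixed parameters, including the temperature and the order of truncation. They never depend on $\eps$, on the state, or on the set of pixels considered.

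\subsection{Truncated Gibbs energies}

Let $\G(s-m,D)$ be the surrogate at temperature $T>0$. We write $D=T\,\Gamma$ and
\begin{equation}
 \|m\|^2=m^\dagger S^{-1}m,\qquad
 \Delta=\tfrac12\big[\Tr(S^{-1}\Gamma)-N-\log\det(S^{-1}\Gamma)\big]\ge0 .
\end{equation}
The counts which the surrogate expects from pixel $x$, and their total, are
\begin{equation}
 \rho_x=\sum_iR_{ix}\,e^{bm_x+b^2D_{xx}/2},\qquad \Phi=\sum_x\rho_x .
\end{equation}
With $\phi=s-m$ we further define
\begin{equation}
 X_i=\log\Big(\frac1N\sum_x\eta_{ix}e^{bm_x}\Big),\qquad
 r_{ix}=\frac{R_{ix}e^{bm_x}}{\sum_yR_{iy}e^{bm_y}},\qquad
 Y_i=\sum_xr_{ix}e^{b\phi_x}.
\end{equation}
The probability vector $r_i$ says where the map locates the photons of channel $i$. Up to an additive constant, the Gibbs energy is $G=G_0-\sum_id_i\langle\log Y_i\rangle$, where the average is over the surrogate and
\begin{equation}\label{eq:G0}
 G_0=\tfrac12\|m\|^2+T\Delta+\Phi-\sum_id_iX_i .
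\end{equation}
The expansion in Sect.~III\,A of \cite{EW} is the Taylor series of $-\log Y_i$ around $1$. Its truncation at order $k$ is
\begin{equation}\label{eq:Gk}
 G_k=G_0+\sum_id_i\,\langle P_k(Y_i)\rangle,\qquad P_k(y)=\sum_{j=1}^k\frac{(1-y)^j}{j}.
\end{equation}
For $T=0$ we set $D=0$ and $\Delta=0$. Then $G_0$ is the information Hamiltonian, and its minimizer is the maximum a posteriori (MAP) map.

Since $X_i\le\log\Phi+b^2L/2$, we have
\begin{equation}\label{eq:coercive}
 G_0\ge\tfrac12\|m\|^2+T\Delta+\tfrac12\Phi-\tfrac12nb^2L-C .
\end{equation}
Thus $G_0$, and every $G_k$ with even $k$, attains its minimum at each resolution. By a minimizer we always mean a global one.

\subsection{Maximum a posteriori and other earlier work}

For a local response the Gaussian variational problem is convex and needs no truncation. It is well understood at fixed dimension \cite{Khan,Arridge}. Its accuracy for large samples is studied in \cite{KR}, and the existence of optimal Gaussians on function spaces in \cite{PSSW}. These works concern the untruncated energy. MAP and Gibbs filters for photon imaging were developed further in \cite{D3PO}. The choice $T=1/2$ goes back to \cite{EFK}, and the meaning of $T\ne1$ is discussed in \cite{ISM}.

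It is known that unregularized Poisson maximum likelihood produces spikes \cite{SM}, and that a non-Gaussian prior can change its character under refinement \cite{LS}. In our problem there is a Gaussian prior, and the posterior is well behaved.

The closest earlier result concerns $T=0$. If $\Phi$ is dropped, \eqref{eq:G0} is a discrete Moser--Trudinger functional \cite{Moser}. For $u=2$, our MAP threshold $nb^2=2u$ is the familiar value $8\pi$ at which mean field vortices concentrate \cite{CLMP,Kiessling}, and we do not claim it as new. Our use of level sets follows Moser, and the idea that separated concentrations have to be paid for separately is that of the improved inequalities in \cite{CL}. What is added here is the minimization over the covariance, which is controlled by Lemma~\ref{lem:var}. It moves the threshold at $T=1$, and for $T>0$ it enters the size and the brightness of the sources. For $u=2$, the limiting slope $Q=u/b+b/2$ found below coincides with the Seiberg bound on insertions in Liouville theory \cite{Seiberg}.

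\section{Energetics of concentration}
\label{sec:energy}
\subsection{Depth of a pixel set}

For a non-empty set $B$ of pixels let $\av_B$ be the average over $B$, and put
\begin{equation}
 t_B=\frac1u\log\frac N{|B|}\in[0,L],\qquad f_B=\frac{1_B}{|B|},\qquad h_B=f_B^\dagger m .
\end{equation}
We call $t_B$ the \emph{depth} and $h_B$ the \emph{height} of $B$. For $0\le t\le L$, the ball $B(z,t)=\{x:\ell(x,z)\ge t\}$ around a pixel $z$ has depth $t+O(1)$. Hence, for any $B$ and $x$, the fraction of $y\in B$ with $\ell(x,y)\ge t_B+w$ is at most $Ce^{-uw}$. For each fixed $0<p<u$ this gives
\begin{equation}\label{eq:tail}
 \av_{y\in B}\,e^{p\,(\ell(x,y)-t_B)_+}\le C,\qquad -K\le(Sf_B)_x\le t_B+C_1,
\end{equation}
with a constant $C_1>0$.

Let $\ell_t=\min(\ell,t)$. The triangle inequality implies $\ell(x,y)\ge\min(\ell(x,z),\ell(y,z))-\log2$, and therefore
\begin{equation}\label{eq:ultra}
 |\ell_t(x,y)-\ell_t(x,z)|\le t-\ell_t(y,z)+\log 2 .
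\end{equation}
Averaging over $y\in B(z,t)$ and using \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:ball}
 (Sf_{B(z,t)})_x=\ell_t(x,z)+O(1).
\end{equation}

\begin{lemma}\label{lem:level}
For every map $m$, every non-empty pixel set $A$ has a non-empty subset $B$ with
\begin{equation}
 X_A:=\log\Big(\frac1N\sum_{x\in A}e^{bm_x}\Big)\le bh_B-ut_B+2\log(1+t_B)+C .
\end{equation}
\end{lemma}
\begin{proof}
Let $B_j$ consist of the $j$ pixels of $A$ with the largest values of $m$, and let $h_j$ and $t_j$ be its height and depth. The $j$-th largest value is at most $h_j$, and $1/N=e^{-ut_j}/j$. Thus $e^{X_A}\le\sum_jj^{-1}e^{bh_j-ut_j}$. The indices with $t_j$ in a given unit interval have $\sum1/j\le1+u$, so $\sum_jj^{-1}(1+t_j)^{-2}\le C$. Choose the $j$ which maximizes $bh_j-ut_j+2\log(1+t_j)$.
\end{proof}

We call a family of maps \emph{diffuse} if $\|m\|\le C$. In this case $|h_B|\le\|m\|(t_B+C_1)^{1/2}$, and the lemma applied to $2m$ gives $\av_Ve^{2bm}\le C$. Jensen's inequality gives $\av_Ve^{bm}\ge c$. By the Cauchy--Schwarz inequality, no set $B$ then carries more than the fraction $C(|B|/N)^{1/2}$ of the image $e^{bm}$.

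\subsection{The price of reduced uncertainty}

The term $\Phi$ penalizes a high map, but the surrogate can compensate by lowering its variance at the same place. The next lemma limits this. It holds for sets of any shape.

\begin{lemma}\label{lem:var}
For every $\Gamma>0$ and every non-empty pixel set $B$,
\begin{equation}
 \av_{x\in B}\,(S_{xx}-\Gamma_{xx})\le t_B+C\sqrt\Delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $P$ be the positive part of $1-S^{-1/2}\Gamma S^{-1/2}$. Then $0\le P\le1$. Since $g-1-\log g\ge(1-g)_+^2/2$ for $g>0$, its Hilbert--Schmidt norm obeys $\|P\|_2\le2\sqrt\Delta$.

Let $Z$ consist of the columns of $S^{1/2}$ indexed by $B$, divided by $|B|^{1/2}$. Write $Z=UA^{1/2}$, where $U$ is an isometry and $A=Z^\dagger Z=(S_{xy}/|B|)_{x,y\in B}$. The quantity to be estimated is at most $\Tr(Z^\dagger PZ)=\Tr(P'A)$, with $P'=U^\dagger PU$. Again $0\le P'\le1$ and $\|P'\|_2\le2\sqrt\Delta$.

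The kernel
\begin{equation}\label{eq:kernel}
 \Lambda^t_{xy}=\int_0^t\exp\big(-e^{2w}|x-y|^2\big)\,dw=\ell_t(x,y)+O(1),\qquad0\le t\le L,
\end{equation}
is positive semidefinite and has diagonal $t$. Let $A_0=(\Lambda^{t_B}_{xy}/|B|)_{x,y\in B}$. Then $\Tr(P'A_0)\le\Tr A_0=t_B$. By (A1) and \eqref{eq:tail},
\begin{equation}
 \|A-A_0\|_2^2\le\av_{x,y\in B}\big(C+(\ell(x,y)-t_B)_+\big)^2\le C .
\end{equation}
Hence $\Tr(P'(A-A_0))\le C\sqrt\Delta$.
\end{proof}

We introduce
\begin{equation}
 Q_T=\frac ub+\frac{bT}2,\qquad Q=Q_1,
\end{equation}
and note that (A3) implies $b<Q<2u/b$. From now on $0\le T\le1$. If $B\subset\bigcup_i\Omega_i$, then Jensen's inequality and Lemma~\ref{lem:var} give
\begin{equation}
 \log\Phi\ge-\tfrac12b^2L-ut_B+bh_B+\tfrac12b^2T\big(L-t_B-C\sqrt\Delta\big)-C .
\end{equation}
This is a ceiling for the height of any observed set:
\begin{equation}\label{eq:ceiling}
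 h_B\le Q_T\,t_B+(Q-Q_T)L+v,\qquad v=C\big(1+\log_+\Phi+T\sqrt\Delta\big).
\end{equation}

We also need a cheap way to lower the variance. Given $J$ balls, let
\begin{equation}\label{eq:pin}
 \Gamma=\Big(S^{-1}+\sum_{B}f_Bf_B^\dagger\Big)^{-1},
\end{equation}
where the sum runs over these balls. As $\Gamma\le S$, Hadamard's inequality yields
\begin{equation}\label{eq:pincost}
 \Delta\le\tfrac12\log\det\big(\delta_{BB'}+f_B^\dagger Sf_{B'}\big)\le CJ\log L .
\end{equation}
Keeping only one ball $B=B(z,t)$ in \eqref{eq:pin} increases $\Gamma$ as a quadratic form. Thus
\begin{equation}\label{eq:pinvar}
 \Gamma\le\Gamma^B:=S-\frac{Sf_Bf_B^\dagger S}{1+f_B^\dagger Sf_B},\qquad
 \Gamma^B_{xy}=\ell(x,y)-t+O(1)\quad\text{for }x,y\in B .
\end{equation}
The last estimate follows from \eqref{eq:ball}, since the denominator is at least $1$ and equals $t+O(1)$.

\subsection{A single source}
\label{sec:single}

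Consider a source with the profile $a\min(\ell(x,z),\theta L)$, which has slope $a$ and core radius $\eps^\theta$. If it serves $\nu>0$ photons, it should lower $G_0$ by $\theta L\,\psi_\nu(a)$, where
\begin{equation}
 \psi_\nu(a)=\nu(ba-u)-\tfrac12a^2 .
\end{equation}
In view of \eqref{eq:ceiling} we call $(a,\theta)$ \emph{admissible} if $0\le\theta\le1$ and $\theta(a-Q_T)\le Q-Q_T$. We define
\begin{equation}\label{eq:nc}
 \gamma(\nu)=\max_{\text{admissible}}\theta\,\psi_\nu(a),\qquad
 n_c=\begin{cases}2u/b^2,&0\le T<1,\\[2pt] Q^2/b^2=(u/b^2+1/2)^2,&T=1.\end{cases}
\end{equation}
This maximum can be calculated. The parabola $\psi_\nu$ has its vertex at $a=\nu b$, with value $\nu(\nu b^2/2-u)$.

Let $T=1$. For $\theta>0$ the constraint is $a\le Q$. If $\nu b<Q$, then $\nu b^2<2u$ and $\psi_\nu<0$ everywhere. Otherwise the best value is $\psi_\nu(Q)=(\nu b^2-Q^2)/2$. Since $\nu>n_c$ implies $\nu b>Q$, we find
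\begin{equation}\label{eq:T1}
 \gamma(\nu)=\tfrac12b^2(\nu-n_c)_+,\qquad a(\nu)=Q,\quad\theta(\nu)=1\quad\text{for }\nu>n_c .
\end{equation}

Let $T<1$. Now every $a$ is admissible for small $\theta$, so $\gamma(\nu)>0$ exactly if $\nu>n_c$. In that case $\nu b>Q$, and a maximizer must have $a\ge Q$ and the largest allowed $\theta$. With $y=a-Q_T\ge y_0=Q-Q_T$ this means $\theta=y_0/y$, and
\begin{equation}
 \theta\psi_\nu(a)=y_0\Big[\nu b-Q_T-\frac y2-\frac{Q_T^2-\nu b^2T}{2y}\Big].
\end{equation}
Maximizing over $y$ gives
\begin{equation}\label{eq:Tless}
 a(\nu)=Q_T+y,\qquad\theta(\nu)=\frac{y_0}y,\qquad
 y=\max\Big(y_0,\sqrt{(Q_T^2-\nu b^2T)_+}\Big).
\end{equation}

We record three consequences, valid for all $0\le T\le1$.
\begin{enumerate}
\item[(S1)] If $\nu<n_c$, then $\psi_\nu(a)\le-c(1+a^2)$ for all admissible $(a,\theta)$ with $\theta>0$.
\item[(S2)] If $\nu>n_c$, then $\gamma(\nu)>0$, the maximizer is unique, and $Q\le a(\nu)<\nu b$. For the last bound note that $(\nu b-Q_T)^2-(Q_T^2-\nu b^2T)=\nu(\nu b^2-2u)>0$. As $\{\psi_\nu\ge0\}$ is compact, every maximizing sequence converges to the maximizer.
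\item[(S3)] The ratio $\gamma(\nu)/\nu=\max\theta\,(ba-u-a^2/2\nu)$ is strictly increasing where it is positive. So if $\nu>n_c$ is split into two or more positive parts $\nu_g$, then $\sum_g\gamma(\nu_g)<\gamma(\nu)$.
\end{enumerate}

\subsection{Lower bound for several channels}
\label{sec:lower}

A \emph{grouping} is a partition of the active channels such that the fields of view in each group $g$ have a common point. We write $n_g=\sum_{i\in g}d_i$ and
\begin{equation}
 \gamma_*=\max_{\text{groupings}}\sum_g\gamma(n_g),\qquad n_*=\max_{x\in V}\sum_{i:\,x\in\Omega_i}d_i .
\end{equation}
A grouping which attains $\gamma_*$ is \emph{optimal}. Clearly $\gamma_*>0$ if and only if $n_*>n_c$.

Let $(m,D)$ be any state. We cut $V$ into cubic cells of side $\delta\le\delta_0$. For each active channel we choose the cell whose set $A_i$ of pixels in $\Omega_i$ has the largest $X_{A_i}$. Then $X_i\le X_{A_i}+u\log(1/\delta)+C$. We link two channels if their closed cells meet, and take the connected components as groups.

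The cells of one group form a set of diameter at most $I\sqrt u\,\delta$. If some of the compact sets $\Omega_i$ have no common point, the largest of the distances from $x$ to these sets is bounded below on $V$. Hence our groups form a grouping, provided that the constant $\delta_0\le1/2$ is small enough. Cells of different groups are at least $\delta$ apart.

In each group we take the channel with the largest $X_{A_i}$ and apply Lemma~\ref{lem:level}. This gives a set $B_g$, with depth $t_g$, height $h_g$ and averaging vector $f_g$. We put
\begin{equation}
\begin{gathered}
 \sigma=C_1+I\big(K+\log(1/\delta)\big),\qquad\tau_g=t_g+\sigma,\qquad a_g=h_g/\tau_g,\\
 w_g=t_g+C_1-f_g^\dagger Sf_g\ge0,\qquad\zeta=m-\sum_ga_gSf_g .
\end{gathered}
\end{equation}
By construction,
\begin{equation}\label{eq:Xbound}
 \sum_id_iX_i\le\sum_gn_g\big[\tau_g(ba_g-u)+2\log(1+\tau_g)\big]+C\sigma .
\end{equation}
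For $g\ne g'$ we have $|f_g^\dagger Sf_{g'}|\le K+\log(1/\delta)$. Therefore $\|\sum_ga_gSf_g\|^2\le\sum_ga_g^2(\tau_g-w_g)$. Expanding $\|\zeta\|^2$ and using $f_g^\dagger m=a_g\tau_g$ gives
\begin{equation}\label{eq:mbound}
 \|m\|^2\ge\|\zeta\|^2+\sum_ga_g^2(\tau_g+w_g).
\end{equation}

Finally we lower the slopes to admissible values,
\begin{equation}
 a_g'=\min\big(a_g,\ Q_T+(Q-Q_T)L/\tau_g\big),\qquad\theta_g=\frac{\tau_g}{L+\sigma}.
\end{equation}
The pair $(a_g',\theta_g)$ is admissible, and the ceiling \eqref{eq:ceiling} shows
\begin{equation}\label{eq:clip}
 0\le\tau_g(a_g-a_g')\le v .
\end{equation}
As $a_g'$ is positive whenever it differs from $a_g$, we get $\tau_g\psi_{n_g}(a_g)\le\tau_g\psi_{n_g}(a_g')+n_gbv$. Moreover $nbv\le(T\Delta+\Phi)/2+C$. Inserting this, \eqref{eq:Xbound} and \eqref{eq:mbound} into \eqref{eq:G0}, we arrive at
\begin{equation}\label{eq:master}
 G_0\ge\frac12\Big[\|\zeta\|^2+T\Delta+\Phi+\sum_ga_g^2w_g\Big]
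 -\sum_g\Big[\tau_g\psi_{n_g}(a_g')+2n_g\log(1+\tau_g)\Big]-C\sigma .
\end{equation}
Here $\tau_g\psi_{n_g}(a_g')\le(L+\sigma)\gamma(n_g)$, and $C$ does not depend on $\delta$.

\subsection{Trial states}
\label{sec:trial}

The state $(m,D)=(0,TS)$ has $G_0\le C$. We show that also
\begin{equation}\label{eq:upper}
 \min G_0\le-\gamma_*L+o(L).
\end{equation}
We may assume $\gamma_*>0$. Take an optimal grouping, and for each group with $n_g>n_c$ fix a common point of its fields of view. These points are distinct, since by (S3) merging two such groups would improve the grouping. Let $z_g$ be the nearest pixels. In this subsection $a_g=a(n_g)$ and $\theta_g=\theta(n_g)$, and sums run over these groups only.

Fix $0<\omega<1/2$ and set
\begin{equation}
 m=\sum_g(a_g-b\omega)\,Sf_{B(z_g,\theta_gL)} .
\end{equation}
For $T>0$, define $\Gamma$ by \eqref{eq:pin} with the balls $B(z_g,(1-\omega)^jL)$, for all $j\ge0$ with $(1-\omega)^jL\ge1$. By \eqref{eq:pincost} and \eqref{eq:pinvar},
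\begin{equation}
 \Delta\le C\omega^{-1}\log^2L,\qquad\Gamma_{xx}\le L-(1-\omega)\ell(x,z_g)+C\quad\text{for all }x,g .
\end{equation}
If $z_g$ is the source nearest to $x$ and $t=\min(\ell(x,z_g),\theta_gL)$, then $m_x=(a_g-b\omega)t+O(1)$ by \eqref{eq:ball}. Sorting the pixels by the integer part of $t$, we find
\begin{equation}
 \Phi\le C\sum_g\sum_{0\le t\le\theta_gL}\exp\Big[b(a_g-Q_T)t-b(Q-Q_T)L-\tfrac12b^2\omega t\Big]\le\frac C\omega ,
\end{equation}
where the last step uses admissibility. Also $\|m\|^2=\sum_g(a_g-b\omega)^2\theta_gL+O(1)$.

For $i\in g$, convexity implies that $\Omega_i$ contains at least $cNe^{-u\theta_gL}$ pixels within distance $Ce^{-\theta_gL}$ of $z_g$. Hence $X_i\ge(ba_g-b^2\omega-u)\theta_gL-C$. All other channels have $X_i\ge-C$, since $m\ge-C$. Altogether
\begin{equation}
 G_0\le-\gamma_*L+C\omega L+C\omega^{-1}\log^2L .
\end{equation}
Letting first $L\to\infty$ and then $\omega\to0$ proves \eqref{eq:upper}.

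\section{Application to the filters}
\label{sec:filters}
\subsection{Untruncated inference}

We first verify that neither the data nor the Gaussian ansatz calls for a point source.

\begin{theorem}\label{th:exact}
Assume (A1)--(A3). The posterior mean is diffuse, and so is the map of any minimizer of the untruncated energy $G$ at $T=1$. The probability of the data is at least $c$, and the posterior expectation of $\sum_i\sum_{x\in B}R_{ix}e^{bs_x}$ is at most $C|B|/N$ for every pixel set $B$.
\end{theorem}

The proof uses two published facts, due to Kahane \cite{Kahane} and Robert and Vargas \cite{RoV}; see Theorems 2.1, 2.5 and 2.12 of \cite{RV}. First, let $\xi$ be a centered Gaussian vector, $p_x\ge0$, and $F$ convex with at most polynomial growth. Then $\langle F(\sum_xp_xe^{\xi_x-\langle\xi_x^2\rangle/2})\rangle$ does not decrease if the covariance of $\xi$ is increased entrywise. Second, let $\xi^L$ be the continuous Gaussian fields with covariances $\Lambda^L$ from \eqref{eq:kernel} and independent increments in $L$, and let $A$ be a Euclidean ball. For $b^2<2u$, the martingale $M_L=\int_Ae^{b\xi^L-b^2L/2}\,dx$ is uniformly integrable, and its limit $M$ has finite moments of all negative orders.

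\begin{proof}
Choose $A$ in the interior of $\Omega_i$. Jensen's inequality gives $\langle-\log M_L\rangle\le\langle-\log M\rangle<\infty$. Viewed as a piecewise constant field, $s$ has a prior covariance of at most $\Lambda^L+C$. This is the covariance of $\xi^L$ plus an independent Gaussian constant. We apply the first fact to Riemann sums with $F(y)=-\log(\omega+y)$, pass to the integrals, and let $\omega\to0$. Since $\lambda_i\ge c\int_Ae^{bs_x-b^2S_{xx}/2}dx$, we obtain $\langle-\log\lambda_i\rangle\le C$ under the prior. Also $\langle\lambda_i\rangle\le C$.

At $T=1$ the Gibbs energy of any distribution $q$ is, up to a constant,
\begin{equation}
 \mathrm{d_{KL}}[q,\G(s,S)]+\sum_i\langle\lambda_i-d_i\log\lambda_i\rangle_q ,
\end{equation}
with $\mathrm{d_{KL}}$ the Kullback--Leibler divergence. The sum is at least $-C$, and the whole expression is at most $C$ if $q$ is the prior. Thus $\mathrm{d_{KL}}\le C$ for a minimizer among Gaussians, and also for the minimizer among all distributions, which is the posterior. If $q$ has mean $m$, then $\mathrm{d_{KL}}[q,\G(s,S)]=\mathrm{d_{KL}}[q,\G(s-m,S)]+\|m\|^2/2$. Both means are therefore diffuse.

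By Jensen's inequality, the same prior bounds show that the probability of the data is at least $c$. The likelihood is at most $1$, so the posterior density is at most $C$ times the prior density. This gives the last claim.
\end{proof}

\subsection{Zeroth order solution}

\begin{theorem}\label{th:zero}
Assume (A1)--(A3), fix $0\le T\le1$, and let $n_c$ be given by \eqref{eq:nc}. Then $\min G_0=-\gamma_*L+o(L)$. For each $\eps$ let $(m,D)$ be a minimizer of $G_0$.
\begin{enumerate}
\item[(a)] If $n_*<n_c$, the map is diffuse.
\item[(b)] Let $n_*>n_c$, and suppose that no optimal grouping has a group with exactly $n_c$ counts, which is automatic if $n_c$ is not an integer. Then for each small $\eps$ there are an optimal grouping and pixels $z_g$, one for each group with $n_g>n_c$, such that uniformly in $x$
\begin{equation}\label{eq:profile}
 m_x=\sum_{g:\,n_g>n_c}a(n_g)\,\min\big(\ell(x,z_g),\,\theta(n_g)L\big)+o(L),
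\end{equation}
with $a$ and $\theta$ from \eqref{eq:T1} or \eqref{eq:Tless}. Each $z_g$ lies within $O(1/L)$ of all fields of view of its group. For any fixed $\omega>0$, the balls of radii $\eps^{\theta(n_g)-\omega}$ around the $z_g$ together carry the fraction $1-o(1)$ of $\sum_xe^{bm_x}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation of Sect.~\ref{sec:lower}. With $\delta=1/\lceil L\rceil$ we have $\sigma=O(\log L)$, and \eqref{eq:master} gives $G_0\ge-\gamma_*L-C\log L$. Together with \eqref{eq:upper}, this determines the minimum.

(a) Here we use a fixed $\delta\le\delta_0$, so that $\sigma\ge1$ is a constant. All groups have $n_g\le n_*<n_c$. From (S1), \eqref{eq:master} and $\min G_0\le C$ we get
\begin{equation}
 \|\zeta\|^2+T\Delta+\Phi+\sum_g\tau_g\big(1+a_g'^{\,2}\big)\le C .
\end{equation}
Then $v\le C$, and $|a_g|\le C$ by \eqref{eq:clip}. Since $\|Sf_g\|^2\le\tau_g$, the map $m=\zeta+\sum_ga_gSf_g$ has bounded norm.

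(b) We return to $\delta=1/\lceil L\rceil$. The bounds \eqref{eq:master} and \eqref{eq:upper} agree up to $o(L)$, and there are finitely many groupings. So the grouping constructed from $m$ is optimal for small $\eps$, and
\begin{equation}\label{eq:slack}
 \|\zeta\|^2+T\Delta+\Phi+\sum_ga_g^2w_g=o(L),\qquad\theta_g\psi_{n_g}(a_g')=\gamma(n_g)-o(1).
\end{equation}
In particular $v=o(L)$ and $|\zeta_x|\le\|\zeta\|\sqrt{S_{xx}}=o(L)$. It remains to identify the terms $a_gSf_g$, and we may do so along a subsequence with constant grouping.

If $n_g<n_c$, then (S1) gives $\tau_g(1+a_g'^{\,2})=o(L)$. By \eqref{eq:tail} and \eqref{eq:clip}, $|a_g(Sf_g)_x|\le|a_g'|\tau_g+v=o(L)$.

If $n_g>n_c$, then (S2) and \eqref{eq:clip} give $a_g\to a(n_g)$ and $t_g/L\to\theta(n_g)$. Thus $w_g=o(L)$, that is, $f_g^\dagger Sf_g=t_g-o(L)$. Some pixel $z_g\in B_g$ therefore has $(Sf_g)_{z_g}\ge t_g-o(L)$. By \eqref{eq:tail} this implies $\av_{y\in B_g}\ell_{t_g}(y,z_g)=t_g-o(L)$. Averaging \eqref{eq:ultra} over $y\in B_g$ and using \eqref{eq:tail} again, we find $(Sf_g)_x=\ell_{t_g}(x,z_g)+o(L)$, uniformly in $x$. This proves \eqref{eq:profile}. The pixel $z_g$ lies in a cell of its group, which gives its position.

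Different $z_g$ are at least $\delta$ apart, so at any $x$ only the nearest one can contribute more than $o(L)$ to \eqref{eq:profile}. Write $a=a(n_g)$ and $\theta=\theta(n_g)$. The pixels nearest to $z_g$ with $\ell(x,z_g)\le(\theta-\omega)L$ contribute at most $Ne^{(ba-u)(\theta-\omega)L+o(L)}$ to $\sum_xe^{bm_x}$. The core $B(z_g,\theta L)$ contributes at least $Ne^{(ba-u)\theta L-o(L)}$. As $ba-u\ge b^2/2$, the first amount is negligible compared with the second.
\end{proof}

At $T=1$, Eq.~\eqref{eq:T1} turns the choice of the grouping into a covering problem over finite sets $Z\subset V$:
\begin{equation}
 \gamma_*=\frac{b^2}2\,\max_Z\Big[\sum_{i:\,\Omega_i\cap Z\ne\emptyset}d_i-n_c\,|Z|\Big].
\end{equation}
The filter thus acts as a point source finder which pays $n_c$ for each source and earns one unit for each photon covered, although its prior contains no point sources.

\subsection{Common field of view}

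The image $e^{bm}$ is the pixelwise median of the emissivity under the surrogate. One may wonder whether the source also shows up in the expected counts $\rho$. It does, and its strength can be calculated. We write $\rho(B)=\sum_{x\in B}\rho_x$.

\begin{theorem}\label{th:flux}
Assume (A1)--(A3), that all $\Omega_i$ coincide, that $0\le T\le1$, and that $n>n_c$. Then minimizers of $G_0$ have the form \eqref{eq:profile} with a single source $z$. For every fixed $0<\alpha<\theta(n)$, the counts expected from within the distance $\eps^\alpha$ of $z$ satisfy
\begin{equation}
 \rho\big(B(z,\alpha L)\big)\longrightarrow n-\frac{a(n)}b>0 .
\end{equation}
This limit is $n-u/b^2-1/2$ for $T=1$ and $n-2u/b^2$ for $T=0$.
\end{theorem}

\begin{proof}
By (S3), the only optimal grouping consists of one group, so Theorem~\ref{th:zero}(b) applies. The pixel $z$ constructed in its proof lies in the common field of view. By convexity, so does a fraction $c$ of the core around $z$. The last step of that proof therefore also applies to each $r_i$. Thus $\mu=\sum_id_ir_i$, which has total mass $n$, satisfies $\mu(B(z,\alpha L))\to n$ for all $\alpha<\theta(n)$.

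Stationarity of $G_0$ in $m$ is the filter equation $m=bS(\mu-\rho)$ of \cite{EW}. We average it over $B(z,\alpha L)$. On the left we use \eqref{eq:profile} and \eqref{eq:tail}, and on the right \eqref{eq:ball}:
\begin{equation}
 a(n)\,\alpha L+o(L)=b\int_0^{\alpha L}(\mu-\rho)\big(B(z,t)\big)\,dt+O(n+\Phi).
\end{equation}
Since $\Phi=o(L)$ by \eqref{eq:slack}, we get $\int_0^{\alpha L}\rho(B(z,t))\,dt=(n-a(n)/b)\,\alpha L+o(L)$ for every $\alpha<\theta(n)$. The integrand is non-increasing in $t$. Its value at $\alpha L$ hence lies between its averages over $[0,\alpha L]$ and $[\alpha L,\alpha'L]$, where $\alpha<\alpha'<\theta(n)$. Both averages tend to $n-a(n)/b$, which is positive by (S2).
\end{proof}

Under the exact posterior, the same ball is expected to yield only $O(\eps^{u\alpha})$ counts, by Theorem~\ref{th:exact}. As an illustration, take a planar image with $b=1$ and seven photons:
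\begin{center}
\begin{tabular}{c|cccc}
$T$ & $n_c$ & slope $a$ & core radius & counts in the source\\ \hline
$0$ & $4$ & $4$ & $\eps^{1/4}$ & $3$\\
$1/2$ & $4$ & $7/2$ & $\eps^{1/5}$ & $7/2$\\
$1$ & $25/4$ & $5/2$ & $\eps$ & $9/2$
\end{tabular}
\end{center}
The radii are understood up to factors $\eps^{o(1)}$. With five or six photons the first two filters collapse, whereas the third does not.

\subsection{Higher order corrections}

Keeping more terms of the expansion does not remove the problem.

\begin{theorem}\label{th:higher}
Assume (A1)--(A3) and $0<T\le1$.
\begin{enumerate}
\item[(a)] For odd $k$, the energy $G_k$ is unbounded from below at each resolution.
\item[(b)] Let $k\ge2$ be even and $(k-1)Tb^2<u$. For every minimizer of $G_k$ there is a set $B$ of at most $\exp(C\sqrt{L\log L})=N^{o(1)}$ pixels such that $\sum_{x\in B}r_{ix}\ge1-C/L$ for all active channels $i$. This includes the case $n=1$.
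\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $D_{xy}=S_{xy}+\tau$ and $m_x=-b\tau/2$, and send $\tau\to\infty$ at fixed $\eps$. Then $\Phi$ and $r_i$ are constant, and $G_0=O(\tau^2)$. The moment $\langle Y_i^j\rangle$ is a positive constant times $e^{j^2b^2\tau/2}$. As the leading term of $P_k$ is $-y^k/k$, we get $G_k\to-\infty$.

(b) For even $k\ge2$ and $y\ge0$ we have $cy^k-C\le P_k(y)\le C(1+y^k)$. We first construct a state with $G_k\le CL\log L$. Fix distinct interior points of the active fields of view, one for each channel, and let $z_i$ be the nearest pixels. Put
\begin{equation}
 m=\sum_i\big[(Q_T+1)\,Sf_{B(z_i,L)}-2\,Sf_{B(z_i,L/2)}\big].
\end{equation}
By \eqref{eq:ball}, $\|m\|^2\le CL$ and $m_x=Q_Tt-\min(t,L-t)+O(1)$, where $t=\max_i\ell(x,z_i)$. The pixel $z_i$ alone gives $X_i\ge b^2TL/2-C$. We define $\Gamma$ by \eqref{eq:pin} with all balls $B(z_i,t)$, $t=0,1,\dots,\lfloor L\rfloor$. Then $\Delta\le CL\log L$.

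For such a ball $B$, the bound \eqref{eq:pinvar} yields
\begin{equation}
 \Big\langle\Big(\av_Be^{b\phi}\Big)^k\Big\rangle
 \le C\,e^{kb^2T(L-t)/2}\av_{x_1,\dots,x_k\in B}\ \prod_{j<j'}e^{b^2T(\ell(x_j,x_{j'})-t)_+}.
\end{equation}
We average over $x_k,x_{k-1},\dots$ in turn. Each step involves at most $k-1$ factors. By H\"older's inequality and \eqref{eq:tail} with $p=(k-1)Tb^2$, the last average is therefore bounded. Let $W=e^{-b^2TL/2}\av_Ve^{b(m+\phi)}$. Sorting the pixels by the integer part of $t$ and using Minkowski's inequality, we obtain
\begin{equation}
 \langle W^k\rangle^{1/k}\le C\sum_{t=0}^{\lfloor L\rfloor}e^{(bQ_T-u-b^2T/2)t-b\min(t,L-t)}\le C,
\end{equation}
because $bQ_T=u+b^2T/2$. Now $\Phi\le C\langle W\rangle$, and $Y_i\le CW$ for active $i$. Hence $G_k\le CL\log L$ for this state.

For a minimizer, \eqref{eq:coercive} then implies $\Delta\le CL\log L$ and $\langle Y_i^k\rangle\le CL\log L$ for active $i$. In particular
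\begin{equation}
 \sum_xr_{ix}\,e^{b^2D_{xx}/2}=\langle Y_i\rangle\le CL .
\end{equation}
Let $B=\{x:b^2D_{xx}\le4\log L\}$. By Markov's inequality, $r_i$ gives its complement a weight of at most $C/L$. On $B$ we have $S_{xx}-\Gamma_{xx}\ge L-C\log L$. Lemma~\ref{lem:var} now gives $L-t_B\le C\sqrt{L\log L}$, and $|B|=e^{u(L-t_B)}$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have determined how the truncated Gibbs energies for blurred Poissonian log-normal data respond to pixel refinement under assumptions (A1)--(A3). For a given observation and $0\le T\le1$, the zeroth order reconstruction can be predicted as follows.
\begin{enumerate}
\item Find the largest number $n_*$ of photons whose channels see a common point.
\item Compare it with $n_c$, which is $2u/b^2$ for $T<1$ and $(u/b^2+1/2)^2$ for $T=1$. If $n_*<n_c$, the map stays diffuse.
\item If $n_*>n_c$, group the channels so that $\sum_g\gamma(n_g)$ is maximal.
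\item Borderline counts excepted, the map follows one such grouping. It has one source for each group with $n_g>n_c$, of slope $a(n_g)$ and core radius $\eps^{\theta(n_g)+o(1)}$.
\end{enumerate}
The posterior contains no such sources. At $T=1$ they are caused by the truncation alone, since the untruncated Gibbs principle returns a diffuse map. Odd orders of the expansion have no minimizer, and the even orders covered by Theorem~\ref{th:higher} collapse for any non-zero data.

Our statements concern global minimizers. An iteration of the filter equations may stop at a diffuse local minimum, and we have not analyzed when it does. The results are asymptotic in $L=\log(1/\eps)$, so they do not say at which practical resolution a source first appears. The borderline counts, temperatures $T>1$, and even orders with $(k-1)Tb^2\ge u$ remain open.

\end{document}
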